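# Optimal learning under persistent drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one can learn in the persistent drift model of Freund and Mansour, where the distribution of the examples may move quickly but stays close to a line segment. For a window of $n$ examples, a class of pseudo-dimension $d$ and approximation accuracy $\gamma$, they bounded the excess error by $4\gamma+O(\sqrt{(d/n)\ln(n/d)})$. We show that the logarithm belongs in the denominator. The optimal excess error is of order $\gamma+\sqrt{d/(nL)}$, where $L=\ln(e+1/(\epsilon^*+d/n))$ and $\epsilon^*$ is the error of the best hypothesis. The coefficient of $\gamma$ can be made arbitrarily close to one, and no smaller. We then allow an arbitrary schedule of motion along the segment. For every schedule we find the optimal excess error up to a universal constant.

## 1 Introduction

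Most of the theory of learning in a changing environment assumes that the change is slow [Bar92, HL94, BL97]. This case is well understood. Long [Lon99] found the optimal rates, Mohri and Muñoz Medina [MM12] refined the measure of change, and Mazzetto and Upfal [MU23] showed how to adapt to its size. If the distribution moves a constant distance in $n$ steps, these agnostic bounds give an excess error of order $(d/n)^{1/3}$.

Freund and Mansour [FM97] observed that one can do better when the change keeps its direction. They assume that the distribution $i$ steps ago was within $L_1$ distance $\gamma$ of $(1-f_i)D+f_iG$, where $D$ is the current distribution and $G$ is unknown. For linear drift, $f_i=i/n$, they cancel $G$ by giving negative weights to old examples. Their main result (Theorem 5) is
$$\epsilon^{\rm alg}\le\epsilon^*+4\gamma+c\sqrt{\frac dn\ln\frac nd}\,.$$
They asked for lower bounds, for better estimators, and for interesting choices of $f$. Standard chaining removes the logarithm from their bound. What remains, $O(\gamma+\sqrt{d/n})$, is the best guarantee for this model that we know how to obtain from earlier work.

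For a fixed distribution, the rate $\sqrt{d/n}$ can be improved when $\epsilon^*$ is small. Hanneke, Larsen and Zhivotovskiy [HLZ24] came within logarithmic factors of the optimal rate $\sqrt{\epsilon^*d/n}+d/n$, and Mathiasen, Qian and Zhivotovskiy [MQZ26] recently attained it. Their leave-one-out argument uses the exchangeability of the test and training examples, which drift destroys. Brock and Nagler [BN26] prove fast rates for weighted error minimization under drift. They assume a Bernstein condition and comparable $L_2$ norms at different times, and neither need hold here.

Our first result (Theorem 4) is that, for linear drift and every $0<\beta\le 1$, one can achieve
$$\epsilon^{\rm alg}\le\epsilon^*+(1+\beta)\gamma+c_\beta\sqrt{\frac{d}{n\,L(\epsilon^*)}}\,,\qquad L(\tau)=\ln\Big(e+\frac1{\tau+d/n}\Big).$$
The algorithm selects a hypothesis from the class and knows neither $\epsilon^*$ nor $\gamma$. When $\epsilon^*\le\sqrt{d/n}$, for example, the last term is smaller than that of [FM97] by a factor of order $\ln(n/d)$, and it is $o(\sqrt{d/n})$. We prove a matching lower bound at every error level.

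The source of the gain is easy to describe. The loss of a good hypothesis on an example of age $i$ has variance at most about $\epsilon^*+i/n$. The reciprocals of these variances form a harmonic sum, so every doubling of the age contributes the same amount of information. Weights proportional to $1/i$ collect all of it.

Our second result (Theorems 6 and 7) covers *every* sequence $f_1,\dots,f_n\in[0,1]$. If $\epsilon^*\le\tau$, then the optimal excess error is, up to universal constants,
$$\rho=\sup\{r\in(0,1]:J(r)\le d\},\qquad J(r)=\min_{0\le b\le1}\sum_{i=1}^n\frac{\big(|(1-f_i)r-f_ib|-\gamma\big)_+^2}{\tau+r+f_i}\,.\tag{1}$$
For $f\equiv0$ and $\gamma=0$ this is the rate of [MQZ26], whose result in that case also holds with high probability and without knowledge of $\tau$. The main difficulty in general is to avoid logarithmic losses when some weights are negative. We first use a multiplicative update [LW94] to find a small region that contains almost all the correctable mistakes of a preliminary predictor. Inside this region, signed estimates are uniformly accurate with no logarithmic loss.

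Several ingredients are borrowed. Reading optimal weights off a hardest testing problem follows [DL91, JN09]. Lemma 1 combines a large ghost sample [Dev82] with a quadratic offset [LRS15]. Lemma 5 is the argument of [AHLZ24], and the idea of learning separately on a hard region and on its complement comes from [HLZ24]. Statisticians know the case $\gamma=0$ of the model as a mixture with varying concentrations; see [Iva05] for asymptotic results with smooth densities.

Section 2 fixes the model. Section 3 analyzes weighted estimates and constructs the weights. Sections 4.1 and 4.2 give the algorithms for linear and for general drift. Section 5 proves the lower bounds, and Section 6 lists some remaining questions.

## 2 Preliminaries

Fix the time step at which we must predict, and let $D$ be the distribution over $X\times[0,1]$ at that step. For $1\le i\le n$, let $Z_i=(X_i,Y_i)$ be the example seen $i$ steps earlier, and let $P_i$ be its distribution. The examples are independent. The learner knows a *profile* $f_1,\dots,f_n\in[0,1]$, and we write $a_i=1-f_i$. As in Equation (2) of [FM97], we assume that for some distribution $G$ and some $\gamma\in[0,1]$,
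$$\|P_i-(a_iD+f_iG)\|_1\le\gamma\qquad(1\le i\le n).\tag{2}$$
All our bounds, upper and lower, concern a single time step at which (2) holds.

The error of $h:X\to[0,1]$ is $\epsilon(h)=\mathrm E_D|h(x)-y|$. The class $\mathcal H$ has pseudo-dimension $d\ge1$, and its best member $h^*$ has error $\epsilon^*$. The expected error of the learner is $\epsilon^{\rm alg}$. We make the usual measurability assumptions and suppose that minima over $\mathcal H$ are attained. We write $D[\phi]$ for $\int\phi\,dD$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**A coupling.** By (2) we can define, independently for each $i$, a bit $\xi_i$ of mean $a_i$ and an ideal example $Z_i'$ with the following properties. The example $Z'_i$ is drawn from $D$ if $\xi_i=1$ and from $G$ otherwise. The indicator $\zeta_i$ of $Z_i\ne Z_i'$ has mean at most $\gamma/2$.

**Reduction to binary outputs.** Replace each example $(x,y)$ by $((x,u),1[y>u])$, with $u$ uniform in $[0,1]$, and each $h$ by $(x,u)\mapsto1[h(x)>u]$. This preserves (2) and the error of every hypothesis, and the new class has VC dimension $d$. Any binary predictor $g$ yields the real predictor $\int_0^1g(x,u)\,du$, whose error is no larger, by Jensen's inequality.

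In the binary case we write $M_h=\{(x,y):h(x)\ne y\}$ for the set of mistakes of $h$. The sets $M_h$, $h\in\mathcal H$, form a class of VC dimension $d$. We identify $S\subseteq X$ with $S\times\{0,1\}$.

**Standard facts.** Let $\mathcal C$ be a class of sets of VC dimension at most $v$, where $v\ge1$.

- (F1) The class has at most $(e(1+m/v))^v$ traces on $m$ points. Intersection or symmetric difference with a fixed set does not increase its dimension. Unions of at most $k$ members form a class of dimension $O(vk\ln(2k))$ [BEHW89].
- (F2) Let $\pi$ be a finitely supported measure of total mass $|\pi|$. For the distance $\pi(C\triangle C')$, the class contains a $\delta$-net whose size has logarithm $O(v\ln(2+|\pi|/\delta))$ [Hau95].
- (F3) Let $\Psi$ be a process on $\mathcal C$ whose increments are centered and sub-Gaussian with variance proxy $O(\pi(C\triangle C'))$. By (F2) and chaining [VW96, Corollary 2.2.8],
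$$\mathrm E\sup_{\pi(C\triangle C')\le\delta}|\Psi(C)-\Psi(C')|\lesssim\sqrt{v\delta\ln(2+|\pi|/\delta)}.$$

## 3 Estimating errors with signed weights

We begin with a uniform deviation bound. Its useful feature is the denominator $\ln N$. If we accept an offset $N$ that is a small power of $\sigma^2/v$, the logarithm disappears.

**Lemma 1.** *Let $(V_i,c_i)$ be independent pairs, each consisting of a random point and a random coefficient in $[-1,1]$. Put $y_i(C)=c_i1_C(V_i)$ and $\sigma^2=\sum_i\mathrm Ec_i^2$. If $\mathcal C$ has VC dimension at most $v$, then for every $N\ge2$,*
$$\mathrm E\sup_{C\in\mathcal C}\Big(\Big|\sum_i\big(y_i(C)-\mathrm Ey_i(C)\big)\Big|-N\sum_i\mathrm Ey_i(C)^2\Big)_+\lesssim v\,\frac{\ln(N+\sigma^2/v)}{\ln N}.$$

*Proof.* We may assume that $N$ is an integer and that $\emptyset\in\mathcal C$. It then suffices to bound the expression without the absolute value and the positive part, and to apply that bound to $c_i$ and to $-c_i$.

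Take independent copies $(V_{ij},c_{ij})$, $0\le j\le N$, of each pair, and independent indices $j(i)$, uniform in $\{0,\dots,N\}$. By Jensen's inequality and exchangeability, it suffices to bound
$$\mathrm E\sup_C\sum_i\Big(\ell_i(C)-\sum_{j\ne j(i)}y_{ij}(C)^2\Big),\qquad \ell_i=y_{ij(i)}-\frac1N\sum_{j\ne j(i)}y_{ij}.\tag{3}$$
Condition on all the copies. For a fixed $C$, the $i$th summand is $T_i-q_i$, where $T_i=\ell_i+y_{ij(i)}^2$ and $q_i=\sum_jy_{ij}^2$. The variable $\ell_i$ equals $(N+1)/N$ times the deviation of $y_{ij(i)}$ from its mean. Hence
$$|T_i|\le3,\qquad \mathrm ET_i=\frac{q_i}{N+1},\qquad \mathrm ET_i^2\le\frac{7q_i}{N+1}.$$
With $\lambda=\frac17\ln N$, the inequality $e^z\le1+z+\frac12z^2e^{|z|}$ gives
$$\ln\mathrm Ee^{\lambda T_i}\le\frac{\lambda q_i}{N+1}\Big(1+\frac72\lambda e^{3\lambda}\Big)\le\lambda q_i.$$
So the expected maximum in (3) over a finite subclass $\mathcal C_0$ is at most $\lambda^{-1}\ln|\mathcal C_0|$.

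Let $\pi$ put mass $c_{ij}^2$ on each $V_{ij}$, and set $\Lambda=\ln(N+|\pi|/v)$. By (F2) there is a $(v/N)$-net $\mathcal C_0$ with $\ln|\mathcal C_0|\lesssim v\Lambda$. Replacing $C$ by its nearest net point changes the quadratic part of (3) by at most $v/N$. For the linear part,
$$|\ell_i(C)-\ell_i(C')|\le2\max_j|y_{ij}(C)-y_{ij}(C')|,$$
so Hoeffding's lemma lets us apply (F3) to $\sum_i\ell_i$. The largest change in the linear part therefore has expectation $O(v\sqrt{\Lambda/N})$.

Since $\Lambda\ge\ln N$, all three contributions are $O(v\Lambda/\ln N)$. Finally, average over the copies, using Jensen's inequality and $\mathrm E|\pi|=(N+1)\sigma^2$. ∎

Given weights $w_i$, define
$$W=\sum_ia_iw_i,\qquad\hat D[\phi]=\frac1W\sum_iw_i\phi(Z_i),\qquad\kappa=\frac1W\sum_iw_i^2,\qquad\Gamma=\frac1W\sum_i|w_i|\zeta_i.$$

**Lemma 2.** *Suppose that $|w_i|\le1$, $W>0$, $|\sum_if_iw_i|\le28d$ and $\sum_if_iw_i^2\le d$. Fix a function $\phi$ with $|\phi|\le1$, a set $A$, a number $N\ge2$, and a class $\mathcal C$ of subsets of $A$ of VC dimension at most $v$, where $v\ge d$. There is a random variable $\Delta\ge0$ such that, for all $C\in\mathcal C$,*
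$$|(\hat D-D)[\phi1_C]|\le N\kappa D(C)+\Delta+2\Gamma,\qquad\mathrm E\Delta\lesssim\frac vW\cdot\frac{\ln(N+\kappa WD(A)/v)}{\ln N}.$$
*If $\phi\equiv1$, then $2\Gamma$ may be replaced by $\Gamma$.*

*Proof.* Replacing each $Z_i$ by $Z_i'$ costs at most $2\Gamma$, or $\Gamma$ if $\phi\equiv1$. Split $\sum_iw_i(\phi1_C)(Z_i')$ according to the value of $\xi_i$.

The part with $\xi_i=1$ has mean $WD[\phi1_C]$. Apply Lemma 1 with $c_i=w_i\xi_i(\phi1_A)(Z_i')$, noting that $\sum_i\mathrm Ey_i(C)^2\le\kappa WD(C)$ and $\sigma^2\le\kappa WD(A)$.

The other part has mean $G[\phi1_C]\sum_if_iw_i=O(d)$, and it has $\sigma^2\le d$. Lemma 1 with $N=2$ bounds its expected uniform deviation by $O(v)$. Dividing by $W$ completes the proof. ∎

We now turn to the quantity $\rho$ of (1), for a given $\tau\in[0,1]$. The function $J$ is continuous. Taking $b=0$ shows that $J(r)\le nr$, and that $J(r)=0$ for $r\le\gamma$. Thus $\rho>0$, $\rho\ge\gamma$ and $J(\rho)\le d$. Moreover $J(\rho)=d$ if $\rho<1$.

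As an example, let $f_i=(i/n)^2$, $\tau=\gamma=0$ and $d\le n$. Taking $b=0$ gives $J(r)\lesssim nr^{3/2}$. For every $b$, each of the $\lfloor n\sqrt r/2\rfloor$ indices with $f_i\le r/4$ contributes at least $r/5$. Hence $\rho\asymp(d/n)^{2/3}$.

In general, put $r=\rho$, let $b$ attain the minimum in $J(r)$, and write
$$s_i=\tau+r+f_i,\qquad\delta_i=a_ir-f_ib,\qquad\bar\delta_i=\operatorname{sign}(\delta_i)(|\delta_i|-\gamma)_+.\tag{4}$$
From these numbers we obtain weights, together with a supply of examples that are close to $D$.

**Lemma 3.** *Suppose that $r=\rho<1$. There exist a number $\alpha=Kr\ge\tau+r$, weights $w_i\in[-1,1]$ and an index set $I$ such that*
$$\sum_ia_iw_i\ge\frac d{2r},\quad0\le\sum_if_iw_i\le d,\quad\gamma\sum_i|w_i|\le d,\quad\sum_if_iw_i^2\le d,\quad\sum_iw_i^2\le\frac{2d}\alpha,$$
*and such that $|I|\ge\sqrt K\,d/(16r)$ and $f_i\le\alpha$ for all $i\in I$.*

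*Proof.* Let $\omega_i=\bar\delta_i/s_i$ and $F=\sum_if_i\omega_i$. The derivative in $b$ of the sum in (1) is $-2F$. Hence $F=0$ if $0<b<1$, and $F\ge0$ if $b=1$. If $b=0$, then $F\le0$ while every $\omega_i\ge0$, so $F=0$. In all cases $bF=F\ge0$.

Summing the identity $\omega_i\delta_i=s_i\omega_i^2+\gamma|\omega_i|$ and using $J(r)=d$, we get
$$r\sum_ia_i\omega_i=d+\gamma\|\omega\|_1+F.$$
Put $w=\omega\cdot d/(d+\gamma\|\omega\|_1+F)$. These weights satisfy the first four inequalities, and also
$$\sum_ia_iw_i=d/r,\qquad\sum_is_iw_i^2\le d,\qquad-1\le w_i\le r/s_i.$$
Since $\delta_i$ decreases with $f_i$, every index of negative weight has a larger $s_i$ than every index of positive weight.

Let $I_j=\{i:w_i>0,\ s_i\le2^jr\}$, so that $I_{-1}=\emptyset$. Call $j\ge0$ *rich* if $|I_j|\ge2^{j/2}d/(16r)$. If none of $0,\dots,j$ is rich, the total weight of $I_j$ is at most
$$\sum_{l\ge0}2^{1-l}\,2^{l/2}\frac d{16r}<\frac d{2r}.$$
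The positive weights total at least $d/r$, so there is a least rich $j$. Set $K=2^j$ and $I=I_j$. Since $I\ne\emptyset$, we have $\alpha\ge\tau+r$.

Now reset the weights on $I_{j-1}$ to zero, which leaves $\sum_ia_iw_i\ge d/(2r)$. Some positive weight survives. Therefore every surviving index, of either sign, has $s_i>\alpha/2$, and $\sum_iw_i^2\le2d/\alpha$ follows. If $\sum_if_iw_i$ has become negative, shrink the negative weights by a common factor until it is zero. This preserves all the other inequalities. ∎

## 4 The learning algorithms

### 4.1 Linear drift

For linear drift, two weighted minimizations suffice. The first estimates $\epsilon^*$, and the second uses weights suited to that estimate.

**Theorem 4.** *Let $f_i=i/n$ and $0<\beta\le1$. There is an algorithm that outputs a member of $\mathcal H$, uses neither $\gamma$ nor $\epsilon^*$, and whenever (2) holds satisfies*
$$\epsilon^{\rm alg}\le\epsilon^*+(1+\beta)\gamma+c_\beta\sqrt{\frac d{n\,L(\epsilon^*)}}\,,$$
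*where $c_\beta$ depends only on $\beta$.*

*Proof.* In this proof, constants may depend on $\beta$. Put $\chi=d/n$ and $\beta'=\beta/20$. We may assume that $\chi$ is below a small constant, since otherwise the bound is trivial.

*The weights.* We work either with the odd indices or with the even ones. Fix $\theta\in[\frac12\chi^{1/8},\frac12]$ and let $\Lambda=\ln(1/\theta)$. Let $p$ be the probability vector proportional to $1/i$ on the indices of the chosen parity in $[\theta\beta'n,\beta'n]$. As $\theta\beta'n$ is large, its normalizing sum is of order $\Lambda$. Let $q$ be uniform on the indices of that parity in $[n/2,n]$. Then $p\cdot f\le\beta'$, $p\cdot f\lesssim1/\Lambda$ and $q\cdot f\ge1/2$. Set
$$\omega=(1+\lambda)p-\lambda q,\qquad\lambda=\frac{p\cdot f}{q\cdot f-p\cdot f}\le4\,p\cdot f.$$
Direct calculation gives $\sum_i\omega_i=1$, $\sum_if_i\omega_i=0$, and
$$\|\omega\|_1\le1+8\beta',\qquad\sum_if_i\omega_i^2\lesssim\frac1{n\Lambda},\qquad\|\omega\|_\infty+\sum_i\omega_i^2\lesssim\frac1{\theta n}.$$

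Let $\hat\epsilon(h)=\sum_i\omega_i|h(X_i)-Y_i|$. Apply Lemma 2 to the mistake sets of the binary reduction, with $N=1/\theta$ and $w=W\omega$, where $W$ is a small constant multiple of $\sqrt{dn\Lambda}$. Its assumptions hold, $\kappa\lesssim\sqrt{\chi\Lambda}/\theta$, and $\kappa W/d\lesssim\theta^{-2}$. After averaging over the auxiliary uniform variables we obtain, for all $h\in\mathcal H$,
$$|\hat\epsilon(h)-\epsilon(h)|\le\eta\,\epsilon(h)+\Delta,\tag{5}$$
where
$$\eta\lesssim\frac{\sqrt{\chi\Lambda}}{\theta^2}\lesssim\chi^{1/5},\qquad\mathrm E\Delta\le(1+8\beta')\frac\gamma2+O\big(\sqrt{\chi/\Lambda}\big).$$

*The algorithm.* On the odd indices, with $\theta=1/2$, compute $\min_h\hat\epsilon(h)$ and clip it to $[0,1]$. Call the result $\tilde\epsilon$. On the even indices, take $\theta=\frac12\max\{\tilde\epsilon^{1/3},\chi^{1/8}\}$ and output a minimizer $\hat h$ of $\hat\epsilon$.

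*The analysis.* Let $B=|\tilde\epsilon-\epsilon^*|$. By (5) for the first stage, $\mathrm EB\lesssim\sqrt\chi+\gamma$. Conditionally on the odd examples, (5) applies to the second stage and gives
$$(1-\eta)(\epsilon(\hat h)-\epsilon^*)\le2\eta\epsilon^*+2\Delta.$$
Here $\eta\le\beta'$, since $\chi$ is small. Using $\tilde\epsilon\le8\theta^3$ and $\theta\Lambda\le1$, we have
$$\eta\epsilon^*\le\eta\tilde\epsilon+\eta B\lesssim\sqrt{\chi/\Lambda}+\chi^{1/5}B.$$

If $B\le\chi^{1/4}$, then $\theta\le\min\{\frac12,(\epsilon^*+\chi)^{1/12}\}$, and so $\Lambda\gtrsim L(\epsilon^*)$. The complementary event has probability at most $\chi^{-1/4}\mathrm EB$. Hence
$$\mathrm E\sqrt{\chi/\Lambda}\lesssim\sqrt{\chi/L(\epsilon^*)}+\chi^{1/4}\mathrm EB.$$
Altogether,
$$\epsilon^{\rm alg}-\epsilon^*\le\frac{1+8\beta'}{1-\beta'}\,\gamma+O\Big(\sqrt{\chi/L(\epsilon^*)}+\chi^{1/5}(\sqrt\chi+\gamma)\Big).$$
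The first coefficient is at most $1+\beta/2$. Also $\chi^{1/5}\lesssim L(\epsilon^*)^{-1/2}$, and for small $\chi$ the term $O(\chi^{1/5}\gamma)$ is at most $\beta\gamma/2$. ∎

### 4.2 Arbitrary profiles

General profiles include the case of a fixed distribution, where minimizing the training error is known to be suboptimal [HLZ24]. We therefore allow predictors outside $\mathcal H$. We use the following form of an argument from [AHLZ24] twice.

**Lemma 5.** *Let $R_1,R_2$ be independent random sets and let $\mu>0$. Suppose that $\mathrm ED(R_k\cap A)\lesssim\mu\ln(2+D(A)/\mu)$ for $k=1,2$ and every fixed set $A$. Then $\mathrm ED(R_1\cap R_2)\lesssim\mu$.*

*Proof.* Let $p_k(z)=\Pr(z\in R_k)$. For $0<s<1$, take $A=\{p_k>s\}$ and $y=D(A)/\mu$. The assumption gives $sy\lesssim\ln(2+y)\lesssim1+y^{1/3}$, so $y\lesssim s^{-3/2}$. Thus $D[p_k^2]=\int_0^12sD(p_k>s)\,ds\lesssim\mu$. Since $\mathrm ED(R_1\cap R_2)=D[p_1p_2]$, the Cauchy–Schwarz inequality finishes the proof. ∎

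**Theorem 6.** *There is a universal constant $c$ with the following property. For every class of pseudo-dimension $d$, every profile, and all $\gamma,\tau\in[0,1]$, there is a randomized algorithm that satisfies*
$$\epsilon^{\rm alg}\le\epsilon^*+c\rho$$
*whenever (2) holds and $\epsilon^*\le\tau$.*

*Proof.* We may assume that the outputs are binary and that $r=\rho\le10^{-4}$. Take $w$, $I$ and $\alpha=Kr$ from Lemma 3, and recall that $\gamma\le r$.

If $\alpha>1/2$, then $\kappa W\le4d$, $\kappa\le8r$ and $\mathrm E\Gamma\le r$. Lemma 2 with $N=2$ gives $\mathrm E\sup_h|\hat D(M_h)-\epsilon(h)|\lesssim r$, so it suffices to minimize $\hat D(M_h)$. From now on $\alpha\le1/2$.

**Step 0: dividing the sample.** Let $\mathbf v_i=(a_iw_i,f_iw_i,1_I(i))\in[-1,1]^3$. Consider the nonnegative $n\times9$ matrices $(x_{ik})$ with row sums one and with $\sum_ix_{ik}\mathbf v_i=\frac19\sum_i\mathbf v_i$ for each $k$. They form a nonempty polytope. A vertex has at most $n+27$ nonzero entries, so all but at most 27 of its rows are unit vectors. Discard the exceptional rows. The others define nine disjoint blocks of indices. On each block the sum of the $\mathbf v_i$ is within 27 of $\frac19\sum_i\mathbf v_i$ in every coordinate. The blocks do not depend on the data.

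In each of blocks 1–7 we keep only $m=\lceil\sqrt Kd/(288r)\rceil$ indices from $I$. That many are available because $r\le10^{-4}$. Write $\hat P$ for the unweighted empirical distribution of the block in use. For a fixed set $C$ we have $\mathrm E\hat P(C)\le D(C)+2\alpha$. In particular $\mathrm E\hat P(M_{h^*})\le3\alpha$. Since $m/d\asymp\sqrt K/r=K^{3/2}/\alpha$,
$$\frac dm\ln\Big(2+\frac{mz}d\Big)\lesssim r\ln\Big(2+\frac z\alpha\Big)\qquad(z\ge0).\tag{6}$$
For a fixed set $A$ and a fixed class $\mathcal C$ of VC dimension at most $d$, we have
$$\mathrm E\sup_{C\in\mathcal C}\big(D(C\cap A)-4\hat P(C\cap A)\big)_+\lesssim r\ln(2+D(A)/\alpha).\tag{7}$$
To see this, apply Lemma 1 with $N=2$ and $c_i=\frac14\xi_i1_A(Z_i')$. It gives, for all $C$,
$$\frac18D(C\cap A)\sum_ia_i\le\frac14\Big(m\hat P(C\cap A)+\sum_i\zeta_i\Big)+\Xi,$$
where $\Xi\ge0$ and $\mathrm E\Xi\lesssim d\ln(2+mD(A)/d)$. Now use $a_i\ge1/2$, $\mathrm E\zeta_i\le r$ and (6).

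Blocks 8 and 9 keep their weights. Each satisfies the assumptions of Lemma 2, with $W\ge d/(36r)$, $\kappa W\le2d/\alpha$ and $\mathrm E\Gamma\le18r$. Let $\phi$, $A$ and $\mathcal C$ be as in that lemma, but determined by earlier blocks. Conditioning on those blocks and using Jensen's inequality, we get, for all $C\in\mathcal C$,
$$|(\hat D-D)[\phi1_C]|\le\frac{72N}KD(C)+\Delta,\qquad\mathrm E\Delta\lesssim\frac{rv}d\cdot\frac{\ln(N+\mathrm ED(A)/\alpha)}{\ln N}.\tag{8}$$

**Step 1: a preliminary predictor.** For $k=1,2,3$, let $h_k$ minimize $\hat P(M_h)$ on block $k$. Let $g$ be their majority vote. Since $\hat P(M_{h_k})\le\hat P(M_{h^*})$, inequality (7) gives
$$\mathrm ED(M_{h_k}\cap A)\lesssim\alpha\ln(2+D(A)/\alpha)$$
for every $A$. A mistake of $g$ is a mistake of two voters, so by Lemma 5,
$$\mathrm E\,\epsilon(g)\lesssim\alpha.\tag{9}$$
If $K<144^4$ we output $g$ and are done. Assume that $K\ge144^4$.

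For $S\subseteq X$, put
$$Q(S)=D(S\cap M_g),\qquad\nu(S)=D(S)-2Q(S).$$
Flipping $g$ on $S$ changes its error by exactly $\nu(S)$, and $\nu(S)\ge-Q(S)$. Let $\mathcal S$ consist of the sets $\{h\ne g\}$, $h\in\mathcal H$. This class has VC dimension $d$ and contains $S^*=\{h^*\ne g\}$. It remains to find a set $\hat C$ with $\mathrm E[\nu(\hat C)-\nu(S^*)]\lesssim r$.

**Step 2: locating the correctable mistakes.** We construct a region $R\subseteq X$ with
$$\mathrm EQ(S^*\setminus R)\lesssim r,\qquad\mathrm ED(R)\lesssim K^2\alpha.\tag{10}$$
During the construction we condition on $g$ and write $\bar\epsilon=\epsilon(g)+\alpha$. Note that $\mathrm E\hat P(M_g)\le2\bar\epsilon$ and $r\ln(2+\bar\epsilon/\alpha)\lesssim\bar\epsilon/K$.

On block 4, call $S\in\mathcal S$ *light* if $\hat P(S)\le\hat P(M_g)+K\alpha$. Consider the traces of the light sets on those examples of the block that lie in $M_g$. Let $\mathcal N$ contain one light set for each such trace, together with $\emptyset$. By (F1), Jensen's inequality and (6),
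$$\frac1m\mathrm E\ln|\mathcal N|\lesssim\bar\epsilon/K.\tag{11}$$

Since $S^*\subseteq M_g\cup M_{h^*}$, Markov's inequality shows that $S^*$ is light except with probability at most $3/K$. If it is light, let $S'\in\mathcal N$ have the same trace, so that $\hat P((S^*\setminus S')\cap M_g)=0$. Otherwise let $S'=\emptyset$. Applying (7) with $A=M_g$ to the sets $S^*\setminus S$, we obtain
$$\mathrm EQ(S^*\setminus S')\lesssim\frac{\epsilon(g)}K+r\ln\Big(2+\frac{\epsilon(g)}\alpha\Big)\lesssim\bar\epsilon/K.\tag{12}$$

Next, number the examples of block 5 from 1 to $m$, and give each member of $\mathcal N$ a score of one. In round $i$:

1. Let $R_i$ be the set of points $x$ such that the members of $\mathcal N$ containing $x$ hold at least a $1/K$ fraction of the total score.
2. If $Z_i\in M_g$ and $X_i\notin R_i$, double the score of every member that contains $X_i$.

An update multiplies the total score by at most $1+1/K$. Comparing the final score of $S'$ with the total gives
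$$\sum_{i=1}^m1\big[Z_i\in M_g\cap(S'\setminus R_i)\big]\le\log_2|\mathcal N|+\frac{2m}K\hat P(M_g).$$
Given the past, the $i$th indicator has mean at least $\frac12Q(S'\setminus R_i)-\gamma/2$. Let $R^{(1)}$ be one of $R_1,\dots,R_m$, chosen uniformly. Taking expectations and using (11), (12) and $\gamma\le r\le\bar\epsilon/K$, we get
$$\mathrm EQ(S^*\setminus R^{(1)})\lesssim\bar\epsilon/K.$$

For every fixed $A$, Markov's inequality gives $D(R^{(1)}\cap A)\le K\max_{S\in\mathcal N}D(S\cap A)$. By lightness and (7),
$$\mathrm ED(R^{(1)}\cap A)\lesssim K^2\bar\epsilon+\alpha\ln(2+D(A)/\alpha)\lesssim\mu\ln(2+D(A)/\mu),\qquad\mu=K^2\bar\epsilon.$$
The last step uses the fact that $\mu\ln(2+z/\mu)$ increases with $\mu$.

Construct $R^{(2)}$ in the same way from blocks 6 and 7, and let $R=R^{(1)}\cap R^{(2)}$. Given $g$, the two sets are independent. Lemma 5 gives $\mathrm ED(R)\lesssim K^2\bar\epsilon$, and a union bound gives $\mathrm EQ(S^*\setminus R)\lesssim\bar\epsilon/K$. Averaging over $g$ and using (9) proves (10).

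Put $\eta=K^{-3/4}$, so that $\eta\le1/8$. Take $A=R$ and $N=K^{1/4}/72$ in (8). By (10), the ratio of logarithms is bounded. So for classes of subsets of $R$, on block 8 or block 9,
$$|(\hat D-D)[\phi1_C]|\le\eta D(C)+\Delta,\qquad\mathrm E\Delta\lesssim rv/d.\tag{13}$$

**Step 3: separating the noisy part of $R$.** Let $\psi(C)=Q(C)-D(C)/4$, and let $\hat\psi$ be its estimate from block 8, which corresponds to $\phi=1_{M_g}-1/4$. Put $k=\lceil K^{1/4}\rceil$. For $0\le j\le k$, let $U_j$ maximize $\hat\psi$ over unions of at most $j$ sets $S\cap R$, $S\in\mathcal S$. In particular $U_0=\emptyset$. Choose $j<k$ with
$$\hat\psi(U_{j+1})-\hat\psi(U_j)\le\hat\psi(U_k)/k,$$
and set $U=U_j$.

By (F1), inequality (13) holds for all these unions with $\mathrm E\Delta\lesssim rk\ln(2k)\lesssim r\sqrt K$. Let $B=\epsilon(g)+\Delta$, so that $\mathrm EB\lesssim\alpha$. For every $l\le k$,
$$0\le\hat\psi(U_l)\le B-D(U_l)/8.$$
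Thus $\hat\psi(U_k)\le B$ and $D(U)\le8B$.

Let $T=(S^*\cap R)\setminus U$. The set $U\cup T$ is a candidate for $U_{j+1}$, so $\hat\psi(U\cup T)-\hat\psi(U)\le B/k$. By (13),
$$\psi(T)\le B/k+\eta\big(2D(U)+D(T)\big)+2\Delta.$$
If $\nu(T)<0$, then $\psi(T)\ge D(T)/4$, and therefore
$$D(T)/8\le B/k+16\eta B+2\Delta.$$
The right side has expectation $O(K^{3/4}r)=O(r/\eta)$.

Define $S^\circ=S^*\cap R$ if $\nu(T)<0$, and $S^\circ=S^*\cap U$ otherwise. In both cases $\nu(S^\circ)\le\nu(S^*\cap R)$. We have shown that
$$\mathrm ED(U)\lesssim\alpha,\qquad\eta\,\mathrm ED(S^\circ\setminus U)\lesssim r,\qquad\nu(S^\circ)\le\nu(S^*)+Q(S^*\setminus R).\tag{14}$$

**Step 4: the correction.** Let $\hat\nu$ be the estimate of $\nu$ from block 9, which corresponds to $\phi=1-2\cdot1_{M_g}$. Among all sets $S\cap R$ and $S\cap U$ with $S\in\mathcal S$, let $\hat C$ minimize
$$\Phi(C)=\hat\nu(C)+2\eta\hat D(C\setminus U).$$
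The algorithm outputs $g$ flipped on $\hat C$.

For the parts $C\cap U$, use (8) with $A=U$, $N=2$ and $v=d$. Together with (14), it gives $\mathrm E\sup_C|(\hat\nu-\nu)(C\cap U)|\lesssim r$. For the parts $C\setminus U$, apply (13) with $v=d$ to both $\hat\nu$ and $\hat D$. Since $2\eta(1-\eta)\ge\eta$ and $\eta+2\eta(1+\eta)\le4\eta$, every candidate $C$ satisfies
$$\nu(C)-\Delta'\le\Phi(C)\le\nu(C)+4\eta D(C\setminus U)+\Delta',$$
with a single random variable $\Delta'$ of mean $O(r)$. As $S^\circ$ is a candidate,
$$\nu(\hat C)-\nu(S^*)\le Q(S^*\setminus R)+4\eta D(S^\circ\setminus U)+2\Delta'.$$
By (10) and (14), the right side has expectation $O(r)$. ∎

## 5 Lower bounds

In this section $\mathcal H$ is any class of binary functions of VC dimension $d\ge2$. The algorithm may be randomized, may predict any value in $[0,1]$, and may know $f$, $\gamma$ and $\tau$. Examples older than the window are drawn from one fixed distribution, so they carry no information.

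**Theorem 7.** *For every profile, all $\gamma,\tau\in[0,1]$ and every algorithm, there are distributions that satisfy (2) and $\epsilon^*\le\tau$, and for which $\epsilon^{\rm alg}\ge\epsilon^*+\rho/64$.*

*Proof.* We use Assouad's method (see [Tsy09]) and the notation (4). Let $q=d-1$, and let $x_0,\dots,x_q$ be shattered by $\mathcal H$. For $\sigma\in\{\pm1\}^q$ and $|z|\le s\le1$, define a distribution $\Pi_\sigma(s,z)$ as follows. It gives mass $1-s$ to $(x_0,0)$. For $1\le j\le q$, it gives mass $(s+\sigma_jz)/(2q)$ to $(x_j,1)$ and mass $(s-\sigma_jz)/(2q)$ to $(x_j,0)$.

With $\lambda=1/16$, take
$$D=\Pi_\sigma(\lambda(\tau+r),\lambda r),\qquad G=\Pi_\sigma(\lambda(\tau+r+1),-\lambda b),\qquad P_i=\Pi_\sigma(\lambda s_i,\lambda\bar\delta_i).$$
Then $a_iD+f_iG=\Pi_\sigma(\lambda s_i,\lambda\delta_i)$, whose $L_1$ distance from $P_i$ is $\lambda|\delta_i-\bar\delta_i|\le\gamma$. Also $\epsilon^*=\lambda\tau/2$. A predictor $\hat y$ has excess error at least
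$$\frac{\lambda r}q\sum_{j=1}^q\Big|\hat y(x_j)-\frac{1+\sigma_j}2\Big|.$$

Flip one coordinate $\sigma_j$. The squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ between the two versions of $P_i$ is at most $2\lambda\bar\delta_i^2/(qs_i)$. This quantity is subadditive over products, so for the whole sample it is at most $2\lambda J(r)/q\le1/4$. The total variation distance is therefore at most $1/2$. Hence, for uniform $\sigma$, each term of the sum has expectation at least $1/4$. The average excess error is at least $\lambda r/4=\rho/64$. ∎

**Corollary 8.** *For linear drift and $d\le n$, the smallest excess error that can be guaranteed under (2) and $\epsilon^*\le\tau$ is of order*
$$\gamma+\sqrt{\frac d{n\,L(\tau)}}\,.$$

*Proof.* The upper bound is Theorem 4 with $\beta=1$, since $L$ is decreasing. For the lower bound, recall that $\rho\ge\gamma$. Put $\chi=d/n$, $L=L(\tau)$ and $r=\frac12\sqrt{\chi/L}$. Since $1\le L\le2/\chi$, we have $\chi/3\le r\le1$. Taking $b=0$ in (1),
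$$J(r)\le\sum_{i=1}^n\frac{r^2}{\tau+r+i/n}\le nr^2\ln\Big(1+\frac3{\tau+\chi}\Big)\le3nr^2L\le d.$$
Thus $\rho\ge r$, and Theorem 7 applies. ∎

Finally, no coefficient of $\gamma$ smaller than one can work in Theorem 4 for all $d$.

**Theorem 9.** *Let $\gamma\le1/d$. For every $n$, every profile and every algorithm, there are distributions that satisfy (2) and for which $\epsilon^{\rm alg}\ge\epsilon^*+(1-1/d)\gamma$.*

*Proof.* Let $x_1,\dots,x_d$ be shattered. Let every $P_i$ be the distribution $P$ with $P(x_j,0)=(1+\gamma)/(2d)$ and $P(x_j,1)=(1-\gamma)/(2d)$. Obtain $D_j$ from $P$ by moving mass $\gamma/2$ from $(x_j,0)$ to $(x_j,1)$. With $D=G=D_j$, condition (2) holds and $\epsilon^*=\frac12-(1-1/d)\gamma$. The law of the sample does not depend on $j$, and under the average of the $D_j$ the label is a fair coin independent of the input. So the error of the algorithm, averaged over $j$, is $1/2$. ∎

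## 6 Summary and open problems

We have found the optimal excess error under persistent drift, up to universal constants, as a function of the profile, the dimension, the approximation accuracy and the error of the best hypothesis. For linear drift it is attained by weighted error minimization with harmonic weights whose range is chosen from the data.

Several questions remain. Our bounds are in expectation, and we do not know the optimal dependence on a confidence parameter. The algorithm of Theorem 6 is given $\tau$ and $\gamma$, and it would be useful to know for which profiles this is avoidable, as it is for the linear one. We have not addressed running time or optimized the constants. Finally, Lemma 3 relies on the examples of negative weight having larger $f_i$ than those of positive weight. This ordering can fail for mixtures of three or more distributions, and a bound free of logarithms for such mixtures is open.
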